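\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[subsection]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Limits to the Oracle Property of Bayesian Stacking\\ in Fixed-Dimensional Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A stacking estimator has the oracle property if its loss is asymptotically that of the best weighted average of its candidates. For logistic regression under in-sample squared loss, the standard condition is that this best loss grows faster than $\sqrt n$. This paper determines, up to logarithmic factors, how far the condition can be relaxed in the worst case over fixed designs. The $K$ candidates plug in the posterior mean of a fixed number $d\ge2$ of coefficients, under log-concave priors with mode zero. The critical order of the best loss is then $\min\{K,n^{(d-1)/(3d+1)}\}$. At or below this order, there are designs and centered normal priors, both depending on $n$, for which no rule for choosing weights has the oracle property under all outcome distributions. If the order is exceeded by a suitable power of $\log n$, leave-one-out stacking has the property for every design and any independent binary outcomes, without a convergence assumption on the candidates. Further examples show that this guarantee fails for priors with arbitrary centers, and for posterior modes in place of means.
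\end{abstract}

\section{Introduction}

When several models are plausible, their predictions can be combined with weights estimated by cross-validation. The method is known as stacking (Wolpert, 1992), and Bayesian versions are developed by Clyde and Iversen (2013) and Yao et al.\ (2018). A frequentist usually judges such a combination by the \emph{oracle property}: its loss, divided by that of the best combination of the same candidates, should tend to one (Hansen and Racine, 2012).

Zulj et al.\ (2024) bring this criterion to Bayesian stacking. They prove the property for linear regressions with $\mathcal N(0,S)$ priors. For logistic regressions they appeal to a theorem of Zhao et al.\ (2019), which has two main requirements. The candidate estimates must converge at rate $n^{-1/2}$, which Zulj et al.\ argue is plausible but leave unproved. Also, the loss of the best combination must grow faster than $\sqrt n$. The second requirement recurs in the general theory of Yu et al.\ (2024, Assumption 4). Wan et al.\ (2025) study cross-validated averages of many high-dimensional candidates, and Peng et al.\ (2023) give positive and negative results for least squares candidates.

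Aggregation theory gives a reason to expect that $\sqrt n$ is the right order. The minimax excess loss for convex combinations of $K$ arbitrary fixed functions is of order $K$ when $K\le\sqrt n$, and at least $\sqrt n$ thereafter (Tsybakov, 2003). Restricting the functions to sigmoids helps little. The entropy of their convex hull (Siegel and Xu, 2021; see also Klusowski and Barron, 2017) corresponds to the order $n^{(d-1)/(2d-1)}$ for an intercept and $d-1$ covariates, and this exponent tends to $1/2$. These results take no account of how the candidates were fitted. It turns out that fitting them under priors centered at zero changes the exponent. The aims of this paper are to
\begin{enumerate}
\item construct stacks of logistic regressions with $\mathcal N(0,S_k)$ priors and $d\ge2$ coefficients in which the oracle property is unattainable, although the best loss is as large as $\min\{K,n^{(d-1)/(3d+1)}\}$, and
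\item show that, for fixed $d$ and centered log-concave priors, this is the worst case up to logarithmic factors, and that ordinary leave-one-out stacking attains it.
\end{enumerate}
The term $K$ is the classical aggregation rate. The new feature is the level at which it stops growing: $n^{1/7}$ for two coefficients, $n^{1/5}$ for three, and less than $n^{1/3}$ in every fixed dimension. The second result also dispenses with the convergence requirement. Both rest on the fact that a centered prior cannot produce a fit that is overconfident on average. This is related to the observation of Ranjan and Gneiting (2010) that averaging distinct calibrated forecasts destroys calibration.

Section \ref{sec:prelim} fixes the notation, Section \ref{sec:main} states the results, and Section \ref{sec:concl} lists what remains open. All proofs are in the appendices.

\section{Notation and Preliminaries}\label{sec:prelim}

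Let $x_1,\dots,x_n\in\R^d$ be fixed covariate vectors, forming the rows of $X$. The outcomes $y_i\sim\text{Bernoulli}(p_i)$ are independent, and $p\in[0,1]^n$ is unrestricted. Write
\[
\sigma(t)=(1+e^{-t})^{-1},\qquad q(\beta)=\{\sigma(x_i^T\beta)\}_{i=1}^n,\qquad \eps=y-p .
\]
The dimension $d$ is fixed. The design, $p$, the number of candidates and their priors may all change with $n$. Unmarked norms are Euclidean.

\subsection{Bayesian stacking}

Candidate $M_k$, $k=1,\dots,K$, combines the logistic likelihood with a proper prior density proportional to $e^{-V_k}$. The prior is called \emph{log-concave} if $V_k:\R^d\to\R$ is convex, and \emph{centered} if $V_k$ is minimized at zero. Examples with both properties are $\mathcal N(0,S)$ priors, including $g$ priors, and Laplace priors with location zero. A prior may depend on $X$, but not on $y$, and it is kept unchanged when an observation is left out.

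Following Zulj et al.\ (2024, Section 3.2), the fitted and leave-one-out probabilities are
\[
\hat p_{i,k}=\sigma\big(x_i^T\E[\beta\mid y,X,M_k]\big),\qquad
\tilde p_{i,k}=\sigma\big(x_i^T\E[\beta\mid y_{-i},X_{-i},M_k]\big).
\]
With $\mathcal W$ the unit simplex in $\R^K$, the stacking weights $\hat w$ are any minimizer over $\mathcal W$ of $\|y-\sum_kw_k\tilde p_k\|^2$. A \emph{weighting rule} is any map from $y$ to $\mathcal W$. It may use full knowledge of the design and the priors.

\subsection{The oracle loss}

Put $L(w)=\|p-\sum_kw_k\hat p_k\|^2$ and $L_*=\min_{w\in\mathcal W}L(w)$. A rule $\check w$ has the oracle property if $L(\check w)/L_*\to1$ in probability.

Zulj et al.\ work with nonrandom limits $p_k^*=q(\beta_k^*)$ and with $\xi_n=\min_{w\in\mathcal W}\|p-\sum_kw_kp_k^*\|^2$. Their Assumption 3.2.2 is $\xi_n/\sqrt n\to\infty$. Their Assumptions 3.2.1 and 3.2.3, taken uniformly in $k$, imply
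\begin{equation}\label{eq:root}
\max_{i,k}|\hat p_{i,k}-p^*_{i,k}|=O_p(n^{-1/2}).
\end{equation}
Under \eqref{eq:root}, the triangle inequality gives $\sqrt{L_*}=\sqrt{\xi_n}+O_p(1)$, so growth conditions on $L_*$ and on $\xi_n$ are interchangeable. The positive results below use $L_*$, which is defined even when the candidates have no limits.

\section{Asymptotic optimality and its limits}\label{sec:main}

Throughout, let
\[
\gamma=\frac{d-1}{3d+1}.
\]

\subsection{A lower bound for all weighting rules}

\begin{theorem}\label{thm:lower}
Fix $d\ge2$. Let $K_n\to\infty$ and $a_n\to\infty$, with $a_n=O(\min\{K_n,n^\gamma\})$. For all large $n$ there are a design, $K_n$ priors $\mathcal N(0,S_k)$ with $S_k$ positive definite, and vectors $\beta_k^*$ with the following property. For every sequence of weighting rules $\check w$, there is a sequence of true probability vectors $p$ for which $\xi_n=a_n$, \eqref{eq:root} holds, and
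\[
\frac{L(\check w)}{L_*}\ \ge\ 1+c\min\left\{\frac{K_n}{a_n},\ \Big(\frac{n^\gamma}{a_n}\Big)^{(3d+1)/(4d)}\right\}
\]
with probability tending to one. The constant $c>0$ depends only on $d$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The ratio thus stays away from one at the critical order, and diverges at any smaller order of $a_n$. Since all rules are covered, no change to the cross-validation criterion can help.

The exponent can be explained informally. The candidates are sigmoids indexed by a lattice with about $J^{d-1}$ points, and they disagree on a group of $m\asymp J^{2d-1}$ units. That is too few units to learn the weights, so an excess loss of order $J^{d-1}$ is unavoidable. On this group, the linear predictors have size $J$ and the candidates are overconfident. Centered priors produce such fits if the candidates are also underconfident, by about $mJ/n$, at the other units. This adds $(mJ)^2/n$ to the loss of every combination. The two losses balance when $J^{3d+1}\asymp n$.

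\begin{remark}
The construction is a worst case. Its covariance matrices are nearly singular, and its linear predictors are unbounded on a vanishing fraction of the units. It satisfies the consequence \eqref{eq:root} of Assumptions 3.2.1 and 3.2.3 of Zulj et al., but is not claimed to satisfy those assumptions themselves.
\end{remark}

\subsection{A matching oracle inequality}

\begin{theorem}\label{thm:upper}
Fix $d\ge1$ and $\delta\in(0,1)$, and put
\[
\Delta_n=\min\{K\log n,\ n^\gamma(\log n)^{2d+1}\}.
\]
There is a constant $C$, depending only on $d$ and $\delta$, such that for every $n\ge3$, every $X$ and $p$, and any $K$ centered log-concave priors,
\[
\sqrt{L(\hat w)}\le\sqrt{L_*}+C\sqrt{\Delta_n}
\]
with probability at least $1-\delta$. In particular, $\hat w$ has the oracle property whenever $L_*/\Delta_n\to\infty$ in probability.
\end{theorem}

\begin{proof}
See Appendix \ref{app:upper}, which uses the lemmas of Appendix \ref{app:lemmas}.
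\end{proof}

Together, the theorems identify the threshold as $\min\{K,n^\gamma\}$ up to logarithmic factors. When the number of priors is unrestricted, the exponent $1/2$ in Assumption 3.2.2 can be replaced by any number larger than $\gamma$. For $d\ge2$ it cannot be replaced by any smaller number.

\begin{remark}
Theorem \ref{thm:upper} allows unbounded covariates, singular designs, separated data and true probabilities equal to zero or one. The posterior means need not converge in such cases. The proof avoids the issue by comparing leave-one-out and full-data fits separately for each outcome vector.
\end{remark}

\subsection{Other centers and other point estimates}

The next result shows that the improvement over $\sqrt n$ to below $n^{1/3}$ is due to the centering.

\begin{proposition}\label{prop:center}
\textup{(a)} For fixed $d$ and any log-concave priors, $L(\hat w)\le L_*+O_p(\sqrt n)$, uniformly in $X$, $p$, $K$ and the priors.

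\textup{(b)} Fix $d\ge2$ and let $a_n\to\infty$ with $a_n=o(n^{(d-1)/(2d-1)})$. There are designs and growing sets of normal priors with nonzero means such that, for every sequence of weighting rules $\check w$, some sequence of vectors $p$ gives $\xi_n=a_n$, \eqref{eq:root}, and $L(\check w)/L_*\to\infty$ in probability.
\end{proposition}

With arbitrary centers, then, $1/2$ is the smallest exponent that works in all dimensions. The exponent in (b) is the familiar one for sigmoid networks mentioned in the introduction.

Zulj et al.\ remark that posterior modes may serve in place of means when their assumptions hold, and they use modes in their logistic simulations. Without conditions on the design, the two estimates behave differently.

\begin{proposition}\label{prop:mode}
Suppose that posterior modes replace posterior means in $\hat p_k$ and $\tilde p_k$. For $d=4$ and $K=2$, there are designs, vectors $p$ and centered normal priors such that $L_*/n\to1/8$ and $L(\hat w)/L_*\to2$.
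\end{proposition}

Both propositions are proved in Appendix \ref{app:props}.

\section{Conclusions}\label{sec:concl}

For logistic regressions of fixed dimension $d\ge2$ with centered log-concave priors, the worst-case threshold for the oracle property is $\min\{K,n^{(d-1)/(3d+1)}\}$, up to logarithmic factors. Normal priors already give the worst case, and leave-one-out stacking based on posterior means attains the threshold. The exact power of the logarithm is not determined here. Neither is the threshold for uniformly bounded linear predictors, which may be lower. Student priors, which are not log-concave, and growing dimension also lie outside the results.

\appendix
\numberwithin{equation}{section}

\section{Statements and proofs of three lemmas}\label{app:lemmas}

In this appendix, constants depend only on $d$ and may change from line to line. The first two lemmas concern a single candidate and hold for every $X$ and every $y\in\{0,1\}^n$.

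\begin{lemma}\label{lem:mode}
Let $\bar\beta$ be the posterior mean and $\beta^\circ$ a posterior mode under a log-concave prior. Then $\|q(\bar\beta)-q(\beta^\circ)\|^2\le d/2$. If the prior is centered, then
\begin{equation}\label{eq:under}
\sum_i x_i^T\beta^\circ\,\{q_i(\beta^\circ)-y_i\}\le0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda$ be the negative log-likelihood and $U=\Lambda+V$. The maximum of a log-concave density on $\R^d$ is at most $e^d$ times its value at the mean (Fradelizi, 1997). Since $-\nabla\Lambda(\beta^\circ)$ is a subgradient of $V$ at $\beta^\circ$,
\[
d\ge U(\bar\beta)-U(\beta^\circ)\ge\Lambda(\bar\beta)-\Lambda(\beta^\circ)-\nabla\Lambda(\beta^\circ)^T(\bar\beta-\beta^\circ).
\]
The right side is the sum of the Bernoulli divergences $\mathrm{KL}\{q_i(\beta^\circ),q_i(\bar\beta)\}$, so Pinsker's inequality gives the first claim. The same subgradient gives $\nabla\Lambda(\beta^\circ)^T\beta^\circ\le V(0)-V(\beta^\circ)\le0$, which is \eqref{eq:under}.
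\end{proof}

\begin{lemma}\label{lem:loo}
Under any log-concave prior, $\sum_i|\hat p_i-\tilde p_i|\le C$.
\end{lemma}

\begin{proof}
Change coordinates affinely from $\beta$ to $z$, so that the posterior density $f$ has mean zero and identity covariance. For such log-concave densities there is a constant $A=A(d)\ge1$ with
\begin{equation}\label{eq:iso}
f(z)\ge1/A\quad\text{for }\|z\|\le1/9,\qquad f(z)\le Ae^{-\|z\|/A}\quad\text{for all }z
\end{equation}
(Lov\'asz and Vempala, 2007, Theorem 5.14; Kim and Samworth, 2016).

Write the $i$th likelihood factor as $\ell_i(z)=\sigma(t_i+a_i^Tz)$, and let $s_i=\|a_i\|$. The leave-one-out posterior is proportional to the log-concave function $f_i=f/\ell_i\ge f$. Denote its mean by $m_i$. Since $1/\ell_i$ decreases in $a_i^Tz$, we have $a_i^Tm_i\le0$, and
\[
D_i:=|\hat p_i-\tilde p_i|=\sigma(t_i)-\sigma(t_i+a_i^Tm_i).
\]
For $\|z\|\le1/9$, \eqref{eq:iso} and log-concavity of the prior give
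\[
A^4\ge\frac{f(0)^2}{f(z)f(-z)}\ge\prod_i\frac{\ell_i(0)^2}{\ell_i(z)\ell_i(-z)}
=\prod_i\big[1+2\sigma'(t_i)\{\cosh(a_i^Tz)-1\}\big].
\]
Apply this to the $d$ coordinate vectors divided by $9$. With $b=1/(9\sqrt d)$, it follows that $\sum_i\sigma'(t_i)\{\cosh(bs_i)-1\}\le dA^4$. Hence, with $s_0=1/(2A)$,
\begin{equation}\label{eq:curv}
\sum_i\sigma'(t_i)s_i^2\le C,\qquad\sum_{i:\,s_i>s_0}\sigma'(t_i)e^{bs_i}\le C .
\end{equation}

Suppose first that $s_i\le s_0$, and put $\zeta=a_i^Tz$. The ratio $\ell_i(0)/\ell_i(z)=\sigma(t_i)+\sigma(-t_i)e^{-\zeta}$ has expectation at least one under $f$. Therefore
\[
|a_i^Tm_i|\le\E_f[\zeta(1-e^{-\zeta})]\le\E_f[\zeta^2e^{|\zeta|}]\le Cs_i^2 .
\]
As $\sigma'(t+h)\le e^{|h|}\sigma'(t)$, this gives $D_i\le C\sigma'(t_i)s_i^2$. If $s_i>s_0$ and $t_i\le0$, then $D_i\le\sigma(t_i)\le2\sigma'(t_i)$. Let $I=\{i:s_i>s_0,\ t_i>0\}$. If $i\in I$ and $\|m_i\|\le b$, then $D_i\le e^{-t_i+bs_i}\le4\sigma'(t_i)e^{bs_i}$. By \eqref{eq:curv}, these three cases contribute at most $C$ in total. It remains to bound the number of $i\in I$ with $\|m_i\|>b$.

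The function $h=f/\prod_{i\in I}\ell_i$ is log-concave and at least $1/A$ on $\|z\|\le1/9$. By \eqref{eq:curv}, $h(0)\le A\exp(\sum_Ie^{-t_i})\le C$. For $\|z\|\le R$, writing $0$ as a convex combination of $z$ and $-z/(9R)$ gives $h(z)\le h(0)^{1+9R}A^{9R}$. Also, $\sum_I(f_i-f)\le h$, because $\sum_I(1/\ell_i-1)\le\prod_I1/\ell_i$. Thus
\begin{equation}\label{eq:mass}
\sum_{i\in I}\int_{\|z\|\le R}(f_i-f)\le C(d,R).
\end{equation}
It now suffices to find $R$ and $\iota>0$, depending only on $d$, such that $\|m_i\|\le b$ whenever the $i$th integral in \eqref{eq:mass} is at most $\iota$.

Choose $R_0\ge1$ with $f\le1/(2eA)$ on $\|z\|\ge R_0/3$, and let $R\ge R_0$. Suppose $f_i(z_0)\ge1/(eA)$ at some point with $\|z_0\|=R_0$. By log-concavity, $f_i\ge1/(eA)$ on the ball of radius $1/18$ around $z_0/2$. There $f_i-f\ge1/(2eA)$, which is impossible if $\iota$ is small. So $f_i\le f_i(0)/e$ on the sphere of radius $R_0$. Since $f_i(0)\le2A$, log-concavity gives $f_i(z)\le2Ae^{-\|z\|/R_0}$ outside that sphere. Using $\int f_i\ge1$ and $\int zf=0$,
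\[
\|m_i\|\le\int\|z\|(f_i-f)\le R\iota+2A\int_{\|z\|>R}\|z\|e^{-\|z\|/R_0}\,dz .
\]
This is at most $b$ if $R$ is taken large and then $\iota$ small.
\end{proof}

The last lemma approximates sigmoids of limited steepness by a linear space. Put $v_i=p_i(1-p_i)$ and $\|g\|_v^2=\sum_iv_ig_i^2$. For an integer $2\le j\le n$, define
\begin{equation}\label{eq:rho}
\rho(\beta)^2=1+\frac1j\sum_iv_i1\{|x_i^T\beta|>j\}+\sum_iv_i1\{|x_i^T\beta|>j^2\}.
\end{equation}
The proof uses the cutting lemma (Chazelle and Friedman, 1990; for weights, Matou\v sek, 1992) in the following form. Given finitely many hyperplanes in $\R^D$ with nonnegative weights of total at most $W$, and $s\ge1$, any cube is a union of at most $C_Ds^D$ full-dimensional simplices, the interior of each meeting hyperplanes of total weight at most $W/s$. The version for a cube follows by intersecting each cell of a cutting with the cube and triangulating.

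\begin{lemma}\label{lem:approx}
Let $\mathcal B\subset\R^d$ be finite, with $\rho\le M$ on $\mathcal B$. There is a subspace $E\subset\R^n$ of dimension at most $Cj^{d-1}(\log n)^{2d}$ such that, for each $\beta\in\mathcal B$, some $e\in E$ satisfies $\|q(\beta)-e\|_\infty\le1$ and $\|q(\beta)-e\|_v\le CM$.
\end{lemma}

\begin{proof}
The case $\mathcal B\subset\{0\}$ is trivial. Passing to the span of $\mathcal B$ only lowers the dimension, so assume that the span is $\R^d$. As in Auerbach's lemma, take as a basis $d$ elements of $\mathcal B$ whose determinant has the largest absolute value. By Cramer's rule, $\mathcal B\subset[-1,1]^d$ in these coordinates. The entries of $x_i$ are now the linear predictors of the basis elements. With $F_i=\|x_i\|_\infty$, \eqref{eq:rho} therefore gives
\begin{equation}\label{eq:env}
\sum_{F_i>j}v_i\le djM^2,\qquad\sum_{F_i>j^2}v_i\le dM^2 .
\end{equation}

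Consider a facet of $[-1,1]^d$, with generic point $\theta$. For each $i$ with $F_i>j$ and $x_i^T\theta$ nonconstant on the facet, give the hyperplane $x_i^T\theta=0$ weight $v_i/(djM^2)$. Give weight $1/j$ to each hyperplane on which a free coordinate equals a multiple of $1/j$ in $(-1,1)$. The total weight is at most $2d$. The cutting lemma with $s=2dj$ yields at most $Cj^{d-1}$ simplices, each crossed by weight at most $1/j$. Each simplex thus has diameter at most $2/j$ in the maximum norm. Moreover, the indices with $F_i>j$ for which $x_i^T\theta$ takes both strict signs on the simplex have $\sum v_i\le dM^2$. If $d=1$, the facets are points and these properties are immediate.

Fix a simplex, with vertices $\theta_1,\dots,\theta_d$, and put $a_{il}=x_i^T\theta_l$. Call $i$ \emph{bad} if $F_i>j^2$, or if $F_i>j$ and the $a_{il}$ take both strict signs. The bad indices have $\sum v_i\le2dM^2$. For every other index, $|a_{il}|\le dn^2$, and either the $a_{il}$ share a weak sign or $\max_l|a_{il}|\le2d$.

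Each $\beta\in\mathcal B$ equals $\sum_l\lambda_l\theta_l$ for some simplex, with $0\le\lambda_l\le1$. Raising each $\lambda_l$ to at least $\lambda_0=d^{-2}n^{-3}$ changes $q_i(\beta)$ by at most $1/(4n)$ at good indices. It therefore suffices to approximate
\[
G_i(u)=\sigma\Big(\sum_la_{il}e^{u_l}\Big),\qquad u\in[\log\lambda_0,0]^d .
\]
Let $c=1/(6d^2)$, and take complex $u$ with $\operatorname{Re}u_l<1$ and $|\operatorname{Im}u_l|<c$. For a good index, the argument $\zeta$ of $\sigma$ satisfies $|\operatorname{Im}\zeta|\le|\operatorname{Re}\zeta|$ in the common-sign case, and $|\operatorname{Im}\zeta|\le1$ in the other case. Either way, $|1+e^{-\zeta}|\ge1-e^{-1}$. Hence $G_i$ is holomorphic and bounded by $2$ on this region.

Cover $[\log\lambda_0,0]^d$ by $C(\log n)^d$ cubes of side $c/2$, centered in that set. By Cauchy's estimates, on each cube the Taylor polynomial of degree $C\log n$ in each variable approximates every good $G_i$ within $1/(2n)$. Regard each Taylor coefficient as a vector indexed by $i$, with zeros at the bad indices. Let $E$ be the span of these vectors over all cubes and simplices. It has the stated dimension. The error is at most $1/n$ at good indices and at most $1$ at bad ones, so its squared $v$-norm is at most $2dM^2+1$, and $M\ge1$.
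\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Put $r=d-1$ and $B=17r$. Let $J$ be a large integer, to be chosen in Step 3, and put $N=J^r$.

\paragraph{Step 1: the informative units.}
Split the lattice $\{1,\dots,2J\}\times\{1,\dots,J\}^{r-1}$ into $N$ pairs $(\theta_l,\theta_l+e_1)$, where $e_1$ is the first coordinate vector. For $\omega\in[1,8]^r$ and $b\in\R$, define $\phi=(\phi_1,\dots,\phi_N)^T$ by
\[
\phi_l(\omega,b)=\sigma(\omega^T\theta_l+\omega_1-b)-\sigma(\omega^T\theta_l-b).
\]
Let $(\omega,b)$ be uniform on $[1,8]^r\times[-BJ,BJ]$, and put $G=\E\phi\phi^T$. Since $0\le\phi_l\le1$ and $\int_\R\phi_l\,db=\omega_1$, we have $G_{ll}\le C/J$.

The smallest eigenvalue of $G$ is bounded by a Fourier argument of the kind used for half-spaces in discrepancy theory. For $a\in\R^N$, write $a^T\phi=\sum_\theta g_\theta\sigma(\omega^T\theta-b)$, where the sum is over the lattice, $\sum g_\theta=0$ and $\|g\|^2=2\|a\|^2$. Put $\hat g(z)=\sum_\theta g_\theta e^{\mathrm iz^T\theta}$. The Fourier transform of $\sigma'$ is $\pi t/\sinh(\pi t)$, so Plancherel's identity gives
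\[
\int_\R(a^T\phi)^2db=\frac1{2\pi}\int_\R\frac{\pi^2|\hat g(t\omega)|^2}{\sinh^2(\pi t)}\,dt\ge c\int_1^2|\hat g(t\omega)|^2dt .
\]
For $1\le t\le2$, the cube $t[1,8]^r$ contains a full period of $\hat g$. Hence $\E_\omega|\hat g(t\omega)|^2\ge(\pi/7)^r\|g\|^2$. On the lattice, $0\le\omega^T\theta\le16rJ$, so the range $|b|>BJ$ contributes at most $Ne^{-2rJ}\|a\|^2$ to the integral. It follows that $\lambda_{\min}(G)\ge c/J$ for large $J$.

Draw $m=\lfloor c_0J^{2r+1}\rfloor$ independent points $(\omega^{(i)},b_i)$, and let $\Phi$ be the $m\times N$ matrix with rows $\phi(\omega^{(i)},b_i)^T$. Telescoping along the first coordinate gives $\|\phi\|^2\le\sum_l\phi_l\le J^{r-1}$. Thus
\[
\E\|\Phi^T\Phi/m-G\|_F^2\le J^{2r-2}/m=O(J^{-3}).
\]
For large $J$, we can therefore fix points with
\begin{equation}\label{eq:gram}
\lambda_{\min}(\Phi^T\Phi)\ge c_1m/J,\qquad\max_l(\Phi^T\Phi)_{ll}\le C_1m/J,
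\end{equation}
where $c_1$ and $C_1$ depend on $d$ but not on $c_0$. Take $c_0=1/(20C_1)$, and set $x_i=(-b_i,\omega^{(i)})$ for $i\le m$.

\paragraph{Step 2: the true probabilities.}
Set $x_i=(1,0,\dots,0)$ for $m<i\le n$. Index the candidates by the $2N$ lattice points and the two further points $\theta=\pm BJe_1$. Let $\beta^*_\theta=(1,\theta)$ and $\eta_{i\theta}=x_i^T\beta^*_\theta$. Then $|\eta_{i\theta}|\le9BJ$ for $i\le m$, and $\eta_{i\theta}=1$ for $i>m$.

For $\alpha\in\{-1,1\}^N\cup\{0\}$, define $w^\alpha$ by giving weight $1/4$ to each of the two further points, $(1-\alpha_l)/(4N)$ to $\theta_l$, and $(1+\alpha_l)/(4N)$ to $\theta_l+e_1$. Put
\[
p^\alpha_i=\sum_\theta w^\alpha_\theta\sigma(\eta_{i\theta})\quad(i\le m),\qquad
p_i^\alpha=\sigma(1)+\sqrt{a_n/(n-m)}\quad(i>m).
\]
Step 3 ensures that $m\le n/2$, so these are probabilities for large $n$. All the $p_\theta^*$ equal $\sigma(1)$ on the last $n-m$ units, and $w^\alpha$ fits the first $m$ units exactly. Hence $\xi_n=a_n$ for every $\alpha$.

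The vector $p^\alpha-p^0$ equals $\Phi\alpha/(4N)$ on the first $m$ units and vanishes elsewhere. By \eqref{eq:gram} and Markov's inequality, the set $\mathcal A$ of sign vectors with
\begin{equation}\label{eq:close}
\|p^\alpha-p^0\|^2\le N/160
\end{equation}
has at least $2^{N-1}$ elements. The two further points ensure that $1/8\le p_i^0\le7/8$ for $i\le m$. Writing $P_\alpha$ for the law of $y$, we obtain for $\alpha\in\mathcal A$
\[
\E_0\Big(\frac{dP_\alpha}{dP_0}\Big)^2=\prod_{i\le m}\Big\{1+\frac{(p_i^\alpha-p_i^0)^2}{p_i^0(1-p_i^0)}\Big\}\le e^{N/16}.
\]

Given any estimator $\check p$, let $\check\alpha$ be a sign vector for which $p^{\check\alpha}$ is closest to $\check p$ on the first $m$ units. Let $H_\alpha$ be the event that $\check\alpha$ and $\alpha$ differ in at most $N/4$ places. By Hoeffding's inequality, a Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ elements. So the average of $P_0(H_\alpha)$ over $\mathcal A$ is at most $2e^{-N/8}$. By the Cauchy--Schwarz inequality, some $\alpha\in\mathcal A$ has $P_\alpha(H_\alpha)\le\sqrt2e^{-N/32}$. Outside $H_\alpha$,
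\begin{equation}\label{eq:excess}
\sum_{i\le m}(\check p_i-p_i^\alpha)^2\ge\tfrac14\|p^{\check\alpha}-p^\alpha\|^2\ge\frac{c_1m}{64JN}\ge cN .
\end{equation}

\paragraph{Step 3: the priors.}
Let $J$ be the largest integer with
\[
2J^r+2\le K_n\qquad\text{and}\qquad18Bc_0J^{2r+2}\le\sqrt{na_n}.
\]
Candidates are repeated, if necessary, to make their number $K_n$. Then $J\to\infty$, and for large $n$
\begin{equation}\label{eq:N}
\frac N{a_n}\ge c\min\Big\{\frac{K_n}{a_n},\Big(\frac{n^\gamma}{a_n}\Big)^{(3d+1)/(4d)}\Big\}.
\end{equation}
Since $a_n=O(n^\gamma)$, we also have $J^{3r+4}=O(n)$, and in particular $m=o(n)$. Define
\[
\lambda_\theta=\sum_i\eta_{i\theta}\{p_i^0-\sigma(\eta_{i\theta})\}\ \ge\ \sqrt{(n-m)a_n}-9BJm\ >\ 0 .
\]

Consider first the singular prior $\beta=t\beta^*_\theta$ with $t\sim\mathcal N(0,1/\lambda_\theta)$. It does not depend on $\alpha$. The log posterior of $t$ is concave, and its derivative at $t=1$ is
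\[
\sum_i\eta_{i\theta}(y_i-p_i^0)=\beta_\theta^{*T}X^T(y-p^\alpha)+\sum_{i\le m}\eta_{i\theta}(p_i^\alpha-p_i^0).
\]
Let $X_1,\dots,X_d$ be the columns of $X$. Under $P_\alpha$, the first term is bounded in absolute value, for all $\theta$ at once, by
\[
|X_1^T\eps|+BJ\sum_{l\ge2}|X_l^T\eps|=O_p\big(\sqrt{n+mJ^2}\big)=O_p(\sqrt n).
\]
By \eqref{eq:close}, the second term is at most $9BJ\sqrt{mN}=O(J^{(3r+3)/2})=O(\sqrt n)$ in absolute value. On $0\le t\le2$, the second derivative of the log posterior is at most $-(n-m)\sigma'(2)$. The posterior modes of $t$ are therefore $1+O_p(n^{-1/2})$, simultaneously for all $\theta$ and uniformly in $\alpha\in\mathcal A$.

Lemma \ref{lem:mode} in dimension one, restricted to the last $n-m$ units, shows that the same holds for the posterior means. For $t\ge1/2$, we have $\sup_{\eta\in\R}|\sigma(t\eta)-\sigma(\eta)|\le C|t-1|$. This proves \eqref{eq:root} for the singular priors.

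Now let $S_\theta=\beta_\theta^*\beta_\theta^{*T}/\lambda_\theta+\iota_nI$. The likelihood is bounded, continuous and positive. By dominated convergence, the posterior mean for each $y$ tends to its singular counterpart as $\iota_n\downarrow0$. There are finitely many $y$ and $\theta$, so $\iota_n>0$ can be chosen to change no fitted probability by more than $1/n$. Then \eqref{eq:root} still holds.

\paragraph{Step 4: the loss ratio.}
By \eqref{eq:root} and $a_n\to\infty$, we have $L_*=a_n\{1+o_p(1)\}$. Likewise, the last $n-m$ units contribute $a_n\{1+o_p(1)\}$ to $L(w)$, uniformly in $w$. Apply \eqref{eq:excess} to $\check p=\sum_k\check w_k\hat p_k$. For some $\alpha\in\mathcal A$, with probability tending to one,
\[
L(\check w)\ge a_n\{1+o_p(1)\}+cN .
\]
The right side of \eqref{eq:N} is bounded away from zero, so the $o_p(1)$ terms are absorbed by halving $c$. The theorem follows. \qed

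\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Constants now depend on $d$ and $\delta$. Finitely many events are used, and each has probability as close to one as required when its constant is large enough. Put
\[
T=\log n,\qquad j=\lceil n^{1/(3d+1)}\rceil,\qquad [t]=\max\{-T,\min(t,T)\}.
\]
As $L\le n$, bounded values of $n$ are covered by enlarging $C$. We may thus assume $j\ge2T$.

\paragraph{Step 1: reduction.}
Write $\hat p_w=\sum_kw_k\hat p_k$. By Lemma \ref{lem:loo}, the cross-validation criterion differs by at most $C$ from
\begin{equation}\label{eq:cv}
\|y-\hat p_w\|^2=\|\eps\|^2+L(w)-2\eps^T(\hat p_w-p).
\end{equation}
We shall show that, with high probability,
\begin{equation}\label{eq:goal}
|\eps^T(\hat p_w-p)|\le C\{\Delta+\sqrt{\Delta L(w)}\}\quad\text{for all }w\in\mathcal W,
\end{equation}
both for $\Delta=KT$ and for $\Delta=n^\gamma T^{2d+1}$. Comparing $\hat w$ with a minimizer of $L$ then gives $L(\hat w)\le L_*+C\Delta+C\sqrt{\Delta L(\hat w)}$. Solving this quadratic inequality proves the theorem.

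\paragraph{Step 2: union bounds.}
Let $\psi:\R\to[0,1]$ be monotone. The integers $\lfloor n^2\psi(x_i^T\beta)\rfloor$, $i\le n$, are constant on each face of an arrangement of at most $n^3$ hyperplanes. Such an arrangement has $O(n^{3d})$ faces. Consequently, every subset of $\R^d$ contains a net of $O(n^{3d})$ points that approximates all its vectors $\{\psi(x_i^T\beta)\}_i$ within $n^{-2}$ in the maximum norm. Hoeffding's inequality and a union bound give, for all $\beta$ and $\beta'$,
\begin{align}
|\eps^T\{q(\beta)-q(\beta')\}|&\le C\sqrt T\,\{\|q(\beta)-q(\beta')\|+1\},\label{eq:E1}\\
\Big|\sum_i\eps_i[x_i^T\beta]\Big|&\le C\sqrt n\,T^{3/2}.\label{eq:E2}
\end{align}

Let $Z_s(\beta)$ be the number of $i$ with $(2y_i-1)x_i^T\beta<-s$. Each value of $y_i$ has probability at least $v_i$, so $\E Z_s(\beta)\ge\sum_iv_i1\{|x_i^T\beta|>s\}$. For fixed $s$, there are $O(n^d)$ distinct variables $Z_s(\beta)$. The Chernoff bound $P(Z\le\E Z/2)\le e^{-\E Z/8}$ therefore gives
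\begin{equation}\label{eq:E3}
\sum_iv_i1\{|x_i^T\beta|>s\}\le2Z_s(\beta)+CT\quad\text{for all }\beta\text{ and }s\in\{j,j^2\}.
\end{equation}

For $K$ net points $\beta_1,\dots,\beta_K$, the unit sphere in the span of the vectors $q(\beta_k)-p$ has a $1/2$-net of size at most $5^K$. There are at most $n^{CK}$ such spans. By Hoeffding's inequality, the projection of $\eps$ on each of them has norm at most $C\sqrt{KT}$. Approximating each $\hat p_k$ by a net point proves \eqref{eq:goal} for $\Delta=KT$. From now on, $\Delta=n^\gamma T^{2d+1}$.

\paragraph{Step 3: a good stack has limited steepness.}
Let $\beta_k^\circ$ be a posterior mode under $M_k$, and put $u_w=\sum_kw_kq(\beta_k^\circ)-p$. For one of these modes, write $\eta_i=x_i^T\beta_k^\circ$ and $q_i=\sigma(\eta_i)$. Then \eqref{eq:under} reads
\[
\sum_i(\eta_i-[\eta_i])(q_i-y_i)\le\sum_i[\eta_i](p_i-q_i)+\sum_i[\eta_i]\eps_i .
\]
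On the left, a term with $(2y_i-1)\eta_i\ge0$ is at least $-(|\eta_i|-T)_+e^{-|\eta_i|}\ge-1/n$. Any other term is at least $(|\eta_i|-T)_+/2$. On the right, put $\tau_i=[\operatorname{logit}p_i]$. Monotonicity gives $([\eta_i]-\tau_i)(q_i-p_i)\ge0$, so the first sum is at most $\tau^T(p-q)$. With \eqref{eq:E2}, this shows that for $s\ge2T$,
\[
\tfrac s4Z_s(\beta_k^\circ)\le\tau^T\{p-q(\beta_k^\circ)\}+C\sqrt n\,T^{3/2}.
\]
The vector $\tau$ is the same for all candidates, and $\|\tau\|\le\sqrt n\,T$. Averaging over $k$ thus bounds $\sum_kw_kZ_s(\beta_k^\circ)$ by $C\sqrt n\,T(\|u_w\|+\sqrt T)/s$. By \eqref{eq:rho} and \eqref{eq:E3},
\begin{equation}\label{eq:steep}
\sum_kw_k\rho(\beta_k^\circ)^2\le CT+C\frac{\sqrt n\,T}{j^2}\big(\|u_w\|+\sqrt T\big)\quad\text{for all }w\in\mathcal W .
\end{equation}

\paragraph{Step 4: steepness controls the noise term.}
Let $\mathcal B$ consist of the chosen modes for all $k$ and all $y\in\{0,1\}^n$. This set is finite and nonrandom. Split it into $O(T)$ levels $\{2^a\le\rho<2^{a+1}\}$, and apply Lemma \ref{lem:approx} to each. Let $E$ be spanned by $p$ and the resulting spaces.

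In this step, coordinates with $v_i=0$ are deleted, since $\eps_i=0$ there almost surely. Let $\Pi$ be the projection on $E$ that is orthogonal for $\|\cdot\|_v$, and let $e^{(1)},\dots,e^{(D)}$ be a corresponding orthonormal basis. Then $D\le Cj^{d-1}T^{2d+1}\le C\Delta$. Put $h_i=\sum_l(e_i^{(l)})^2$, so that
\[
\sum_iv_ih_i=D,\qquad|(\Pi g)_i|\le\sqrt{h_i}\,\|g\|_v\quad\text{for all }g .
\]
Define $\eps_i'=\eps_i1\{h_i\le1\}$. We have $\E\|\eps-\eps'\|_1=2\sum_{h_i>1}v_i\le2D$ and $\E\sum_l(\eps'^Te^{(l)})^2\le D$. By Markov's inequality, with high probability,
\begin{equation}\label{eq:proj}
\|\eps-\eps'\|_1\le C\Delta,\qquad|\eps'^T\Pi g|\le C\sqrt\Delta\,\|g\|\quad\text{for all }g .
\end{equation}

For fixed $\beta\in\mathcal B$, take $e$ from Lemma \ref{lem:approx} and put $g=(I-\Pi)q(\beta)=(I-\Pi)\{q(\beta)-e\}$. Then $\|g\|_v\le C\rho(\beta)$. Also, $|g_i|\le1+C\rho(\beta)\le C\rho(\beta)$ whenever $h_i\le1$. Bernstein's inequality and a union bound give
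\begin{equation}\label{eq:res}
|\eps'^T(I-\Pi)q(\beta)|\le CT\rho(\beta)
\end{equation}
simultaneously on a net of each level. If $\|g\|_\infty\le n^{-2}$, then $|\eps'^T(I-\Pi)g|\le n(\|g\|_\infty+\|g\|_v)\le2$. Hence \eqref{eq:res} extends to all of $\mathcal B$. Since $p\in E$,
\[
\eps^Tu_w=(\eps-\eps')^Tu_w+\eps'^T\Pi u_w+\sum_kw_k\eps'^T(I-\Pi)q(\beta_k^\circ).
\]
By \eqref{eq:proj}, \eqref{eq:res} and $\|u_w\|_\infty\le1$,
\begin{equation}\label{eq:noise}
|\eps^Tu_w|\le C\Big\{\Delta+\sqrt\Delta\,\|u_w\|+T\sum_kw_k\rho(\beta_k^\circ)\Big\}.
\end{equation}

\paragraph{Step 5: conclusion.}
The choice of $j$ gives $\sqrt n/j^2\le n^{3\gamma/2}$. By \eqref{eq:steep} and Jensen's inequality,
\[
\Big\{T\sum_kw_k\rho(\beta_k^\circ)\Big\}^2\le C\big(\Delta^2+\Delta^{3/2}\|u_w\|\big)\le C\big(\Delta+\sqrt\Delta\,\|u_w\|\big)^2 .
\]
So \eqref{eq:noise} yields $|\eps^Tu_w|\le C(\Delta+\sqrt\Delta\,\|u_w\|)$. Finally, Lemma \ref{lem:mode} gives $\|u_w\|\le\sqrt{L(w)}+\sqrt{d/2}$. Together with \eqref{eq:E1}, it also gives $|\eps^T(\hat p_w-p-u_w)|\le C\sqrt T$. This proves \eqref{eq:goal}. \qed

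\section{Proofs of the propositions}\label{app:props}

\subsection*{Proposition \ref{prop:center}}

(a) Lemma \ref{lem:loo} does not use centering. By \eqref{eq:cv}, therefore, $L(\hat w)-L_*\le C+4\sup_\beta|\eps^Tq(\beta)|$. Since $q_i(\beta)=\int1\{x_i^T\beta>t\}\sigma'(t)\,dt$, the supremum is at most $\sup_H|\sum_{i:x_i\in H}\eps_i|$, where $H$ ranges over half-spaces. These form a class of VC dimension $d+1$, and the $\eps_i$ are independent, centered and bounded. The entropy integral bound shows that the last supremum has expectation at most $C\sqrt n$ (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4).

(b) Use Steps 1 and 2 of Appendix \ref{app:lower}, with $J$ the largest integer for which $m\le n/2$. Then $N\asymp n^{(d-1)/(2d-1)}$. Take the priors $\mathcal N(\beta_\theta^*,\iota_nI)$, with $\iota_n$ so small that $\|\hat p_\theta-p_\theta^*\|_\infty\le1/n$ for all $\theta$ and $y$. Then \eqref{eq:root} holds, and $L_*=a_n\{1+o_p(1)\}$. The claim follows from \eqref{eq:excess}, since $N/a_n\to\infty$. \qed

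\subsection*{Proposition \ref{prop:mode}}

Let $p_i=1$ for all $i$, so that $y_i=1$. Put $m=\lfloor n/2\rfloor$ and $x_i=0$ for $i>m$. For a large number $R$ and $i\le m$, define
\[
\pi_i=R^{-3i},\qquad t_i=\operatorname{logit}(1-\pi_i),\qquad x_i=(t_i,\ R^{2i},\ iR^{2i},\ i^2R^{2i})^T .
\]
In this paragraph and the next, $n$ is fixed and $R\to\infty$. Put $f=\sum_{i\le m}\pi_ix_i$, and give the first prior the positive definite precision matrix
\[
Q=ff^T/f_1+\operatorname{diag}(0,1,1,1).
\]
As $\|f\|=O(1/R)$ and $f_1\ge R^{-3}$, we have $\|Q\|=O(R)$. With $e_1=(1,0,0,0)^T$, the identity $Qe_1=f$ shows that the posterior mode is $e_1$. The fitted probabilities are thus $1-\pi_i$ for $i\le m$.

Delete an observation $i$ with $2\le i\le m$. Moving from $e_1$ to $e_1+h$ changes the negative log posterior by
\[
\Psi(h)=\pi_ix_i^Th+\tfrac12h^TQh+\sum_{l\le m,\ l\ne i}D_l(x_l^Th),\qquad
D_l(s)=\log\frac{\sigma(t_l)}{\sigma(t_l+s)}+\pi_ls .
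\]
Here $D_l\ge0$, and $D_l(s)\le\pi_l\min(s,s^2)$ for $s\ge0$. Take $h=3t_iR^{-2i}(0,\ i^2-1,\ -2i,\ 1)^T$. Then
\[
x_l^Th=3t_iR^{2(l-i)}\{(l-i)^2-1\},
\]
which equals $-3t_i$ for $l=i$ and is nonnegative otherwise. Use the linear bound on $D_l$ for $l>i$ and the quadratic bound for $l<i$. All terms of $\Psi(h)$ except the first are then $O(\pi_it_i^2/R)$. Since $t_i=O(\log R)$, we get $\Psi(h)\le-2\pi_it_i$ for large $R$. The minimizer $h^\circ$ of $\Psi$ satisfies $\pi_ix_i^Th^\circ\le\Psi(h^\circ)\le-2\pi_it_i$. Hence the leave-one-out probability at unit $i$ is at most $\sigma(-t_i)=\pi_i$.

Fix such an $R\ge n$. Let the second prior be $\mathcal N(0,\iota I)$, with $\iota$ so small that all its fitted and leave-one-out probabilities are within $1/n$ of $1/2$. With weight $w$ on the first candidate, the cross-validation criterion and the loss are, respectively,
\[
\frac{n-m}4+\frac{m(1+w)^2}4+O(1)\qquad\text{and}\qquad\frac{n-m}4+\frac{m(1-w)^2}4+O(1),
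\]
uniformly in $w$ and $n$. Stacking therefore selects $w=O(1/n)$. Its loss is $n/4+O(1)$, whereas $L_*=n/8+O(1)$. \qed

\end{document}
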